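# Unrestricted Implication of Functional and Inclusion Dependencies Is Decidable Exactly over Acyclic Projection Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection signature lists the attribute sets, and the renamings between them, that constraints may use. We show that implication of functional and inclusion dependencies over possibly infinite databases is decidable exactly when a hypergraph derived from the signature is β-acyclic. The condition can be tested in polynomial time. Decidability extends to a Horn fragment of the description logic DLR⁺, and undecidability extends to finite databases. Each acyclic signature has an elementary decision procedure, but no elementary bound holds for all of them.

## 1 Introduction

Implication of functional dependencies (FDs) and inclusion dependencies (INDs) is undecidable [Mitchell, 1983; Chandra and Vardi, 1985]. Artale and Franconi [2016] proposed to recover decidability in their logic DLR⁺ by restricting the *projection signature*, the family of attribute sets that a knowledge base mentions. Their fragment DLR±, developed further in [Artale et al., 2017], requires any two projections of a relation to be nested or disjoint. This excludes overlapping composite keys, and foreign keys that share only part of a key.

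We determine how far this approach can go for the dependencies themselves. Our signatures contain all singletons, may use any invertible renamings, and allow any number of relation names. We define when a signature is *acyclic* and prove the following:

- over every cyclic signature, both implication and finite implication are undecidable, already for INDs and single-attribute keys;
- over acyclic signatures, implication on possibly infinite databases is decidable, even with Horn axioms for selection, intersection and disjointness;
- acyclicity can be tested in polynomial time, holds for all DLR± signatures, and permits overlapping keys and self-referencing composite foreign keys;
- the procedure is elementary for each fixed acyclic signature, but for every $k$ some acyclic signature makes implication of keys and INDs $k$-ExpTime-hard.

The positive result does not cover union, difference or objectification. Finite implication over acyclic signatures is left open.

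## 2 Syntax of Horn-DLR⁺

A *projection signature* is a pair $\mathcal P=(\mathcal T,\Re)$. Here $\mathcal T$ is a finite family of nonempty finite sets of attributes, containing $\{A\}$ for every attribute $A$ that occurs. The set $\Re$ of *renamings* consists of bijections between members of $\mathcal T$. It contains the identities and is closed under inverses. For each $\tau\in\mathcal T$ there are infinitely many relation names $R$ with signature $\tau(R)=\tau$. The unary ones serve as concept names.

The *axioms* over $\mathcal P$ are as follows, where $X,Y\in\mathcal T$.

| Kind | Axiom | Condition |
|---|---|---|
| IND | $R[X]\sqsubseteq_g S[Y]$ | $X\subseteq\tau(R)$, $Y\subseteq\tau(S)$, $g:X\to Y$ in $\Re$ |
| FD | $R:X\to Y$ | $X\subseteq Y\subseteq\tau(R)$ |
| selection | $P\ltimes Q\sqsubseteq S$ | $\tau(Q)\subseteq\tau(P)=\tau(S)$ |
| emptiness | $R\sqsubseteq\bot$ | |

INDs and FDs are *dependencies*. The FD $R:X\to\tau(R)$ says that $X$ is a *key* of $R$. We omit $g$ when it is an identity and $[X]$ when $X$ is the whole signature. We write $\equiv$ for two converse INDs.

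A signature is *typed* if all its renamings between non-singletons are identities. This is the setting of DLR⁺ after canonical renaming, and there all four kinds of axiom are expressible in DLR⁺. We allow other renamings in order to cover arbitrary INDs.

As an example, take the relations Staff(org, id, boss, room, desk) and Rents(org, room). Let {org, id} and {room, desk} be keys of Staff, let {room} be a key of Rents, and require

$$\text{Staff}[\text{org},\text{boss}]\sqsubseteq_g\text{Staff}[\text{org},\text{id}],\qquad \text{Staff}[\text{org},\text{room}]\equiv\text{Rents},$$

where $g$ fixes org and sends boss to id.

## 3 Semantics

A *tuple over* a set $Z$ is a function from $Z$ to a domain $\Delta$. Its restriction to $X\subseteq Z$ is $t[X]$, and we say that $t$ *extends* $t[X]$. For a partial injection $g$ we write $g(Z)$ for the image of $Z\cap\operatorname{dom}g$, and $g\cdot t$ for the tuple $t\circ g^{-1}$ over $g(Z)$.

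An *interpretation* has a nonempty domain and assigns to each $R$ a set of tuples over $\tau(R)$. It satisfies

- $R[X]\sqsubseteq_g S[Y]$ if for each $t\in R$ some tuple of $S$ extends $g\cdot t$;
- $R:X\to Y$ if tuples of $R$ that agree on $X$ agree on $Y$;
- $P\ltimes Q\sqsubseteq S$ if $t\in P$ and $t[\tau(Q)]\in Q$ imply $t\in S$;
- $R\sqsubseteq\bot$ if $R$ is empty.

A finite set $\Sigma$ of axioms *implies* an axiom $\varphi$, written $\Sigma\models\varphi$, if all its models satisfy $\varphi$. *Finite implication* considers only finite models. The example implies $\text{Staff}:\{\text{room}\}\to\{\text{org},\text{room}\}$.

Implication remains undecidable for FDs and typed INDs [Cosmadakis and Kanellakis, 1985]. Known decidable cases include unary INDs [Cosmadakis et al., 1990] and typed INDs with acyclic FDs [Cosmadakis and Kanellakis, 1984]. Non-conflicting conditions, which keep FDs from interacting with the other constraints, also give decidable reasoning [Calì et al., 2003; Amarilli and Benedikt, 2015]. Our example meets none of these restrictions. Conversely, they admit some constraint sets over cyclic signatures, so they are incomparable with the fragment defined next.

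## 4 The Acyclic Fragment of Horn-DLR⁺

A *place* is a pair $(\tau,A)$ with $A\in\tau\in\mathcal T$. The places with first component $\tau$ form the *block* of $\tau$. We regard the tuples of $R$ as tuples over the block of $\tau(R)$.

For $g:X\to Y$ in $\Re$ and $\sigma,\tau\in\mathcal T$ with $X\subseteq\sigma$ and $Y\subseteq\tau$, the partial injection
$$(\sigma,A)\mapsto(\tau,g(A))\qquad(A\in X)$$
is a *move*. Moves are the ways in which one IND can copy values. Let $\mathcal G$ be the set of all compositions of moves. A *trace* is the domain of a member of $\mathcal G$, or the empty set.

Each trace lies in one block, and the copy of any $X\in\mathcal T$ in a block is a trace. Traces are closed under intersections and under images by $\mathcal G$, because $\operatorname{dom}g\cap\operatorname{dom}h=\operatorname{dom}(gh^{-1}h)$ and $g(\operatorname{dom}h)=\operatorname{dom}(hg^{-1})$.

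A *cycle* in a family of sets consists of $k\ge3$ distinct *vertices* $a_1,\dots,a_k$ and members $E_1,\dots,E_k$, its *edges*, such that
$$E_i\cap\{a_1,\dots,a_k\}=\{a_i,a_{i+1}\},$$
with indices modulo $k$. A family without cycles is *acyclic*; this is β-acyclicity [Fagin, 1983].

**A signature is acyclic if its family of traces is acyclic.**

We use two known facts [Fagin, 1983; Beeri et al., 1983]. Acyclicity of an explicitly given family can be tested in polynomial time. Also, every finite acyclic family of at least two sets has an *ear*: a member whose intersection with the union of the others lies in a single other member.

**Lemma 1.** *(i) If a set $Y$ contains at least two but not all vertices of a cycle, then $Y$ forms a cycle with some of the edges that are not contained in $Y$. (ii) Closing a finite acyclic family under intersections keeps it acyclic.*

*Proof.* (i) Start at a vertex outside $Y$ and follow the cycle in both directions to the first vertices in $Y$. These two are distinct, and $Y$ closes the path between them.

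(ii) Take a cycle with the fewest added edges, and an added edge $E$ on it. One of the original sets whose intersection is $E$ misses a vertex. Applying (i) to this set gives a cycle with fewer added edges. ∎

The multitree condition of DLR± says that members of $\mathcal T$ inside a common member are nested or disjoint.

**Proposition 2.** *Acyclicity of a signature can be tested in polynomial time. A typed signature is acyclic if $\mathcal T$ is acyclic, and also if $\mathcal T$ satisfies the multitree condition.*

*Proof.* Each edge of a cycle can be replaced by the least trace containing its two vertices. It therefore suffices to test these quadratically many traces. A place $c$ is outside the least trace containing $a,b$ iff some composition of moves is defined on $a,b$ but not on $c$. This is a reachability question on triples of places.

In a typed signature, a trace with at least two places is a copy of an intersection of members of $\mathcal T$. If $\mathcal T$ is acyclic, Lemma 1(ii) applies. Under the multitree condition, induction on the number of moves shows that this intersection is itself in $\mathcal T$. Any two traces are then nested or disjoint, so there is no cycle. ∎

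In the example, the traces in the block of Staff are the empty set, the singletons, the block itself and the four pairs mentioned. The pairs form a tree, so the signature is acyclic. Adding the FD from {boss} to {boss, room} would create a triangle.

Looking at $\mathcal T$ alone is not enough. The typed signature with non-singleton sets $AB,BC,AC$ is acyclic. The signature with sets $ABC,AB$ and a renaming that rotates $ABC$ is cyclic.

## 5 Mapping Word Problems to Cyclic Signatures

We first show that inclusions on traces can be expressed.

**Lemma 3.** *Let $Z$ be a nonempty trace in the block of $\tau(R)=\tau(S)$. There is a set of INDs, using fresh auxiliary relation names, that implies $R[Z]\subseteq S[Z]$. Every interpretation satisfying this inclusion expands to a model of these INDs on the same domain.*

*Proof.* If $Z=\operatorname{dom}g$, then the identity on $Z$ is $g^{-1}g$, a composition $g_n\cdots g_1$ of moves. Put $R_0=R$ and $R_n=S$, and take the IND from $R_{i-1}$ to $R_i$ given by $g_i$ for each $i$. Together they imply the inclusion.

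Conversely, let $h_i=g_n\cdots g_{i+1}$, with $h_n$ the identity of the block. For $0<i<n$ let $R_i$ contain every $t$ such that $h_i\cdot t$ extends to a tuple of $S$. Given $t\in R_{i-1}$, choose $s\in S$ extending $h_{i-1}\cdot t$. The tuples $g_i\cdot t$ and $h_i^{-1}\cdot s$ agree where both are defined. Any common extension to the block is in $R_i$. ∎

Given a finitely presented group $G$ and a word $w$, it is undecidable whether $w=1$ in $G$ [Novikov, 1955; Boone, 1959]. It is also undecidable whether $w=1$ in all finite quotients of $G$ [Slobodskoi, 1981]. Reductions from word problems go back to Mitchell and to Chandra and Vardi. To fit into an arbitrary cycle we use triangular presentations, as Kühne and Yashfe [2022] do for matroids.

By naming prefixes with new generators, we may assume that $w$ is a generator and that every relator is a triple whose entries are generators, inverse generators or $1$. Let $\Xi$ contain the relators, the triple $(1,1,1)$, and
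$$(x,x^{-1},1),\qquad(x,1,x^{-1}),\qquad(1,x,x^{-1})\tag{1}$$
for every generator or inverse generator $x$.

Fix a cycle of traces $E_1,\dots,E_k$. It lies in the block of some $\tau$, and its vertices correspond to attributes $A_1,\dots,A_k$. Put $\xi_i=1$ for $\xi\in\Xi$ and $i>3$. Take relation names $R_\xi,P,Q$ of signature $\tau$. For all $\xi,\eta\in\Xi$ and all $i$, let $\Sigma_{G,w}$ state
$$R_\xi:\{A_i\}\to\tau,\qquad R_\xi[A_i]\sqsubseteq R_\eta[A_i],\qquad R_\xi[E_i]\subseteq R_\eta[E_i]\ \text{ if }\xi_i=\eta_i,$$
where the last condition is expressed by Lemma 3. Add also
$$P\sqsubseteq R_{(w,w^{-1},1)},\qquad Q\sqsubseteq R_{(1,1,1)},\qquad P[A_2]\sqsubseteq Q[A_2].$$

**Theorem 4.** *Over every cyclic signature, implication and finite implication are undecidable, even for INDs and single-attribute keys.*

*Proof.* We show that $\Sigma_{G,w}$ has a (finite) model violating $P[A_1]\sqsubseteq Q[A_1]$ iff $w\neq1$ in some (finite) quotient of $G$.

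(⇒) All $R_\xi$ have the same projection $D_i$ on $A_i$. By the keys, $R_\xi$ defines a bijection $f_i^{\xi_i}:D_i\to D_{i+1}$. By the inclusions on $E_i$, it depends only on $i$ and $\xi_i$. For each $\xi$ these bijections compose to the identity around the cycle.

Identify the sets $D_i$ along the maps $f_i^1$. Composing from left to right, we get $f_1^{\xi_1}f_2^{\xi_2}f_3^{\xi_3}=\mathrm{id}$. The triples (1) show that $f_1^x=f_2^x=f_3^x$, a permutation that we call $f^x$, and that $f^{x^{-1}}$ is its inverse. So $x\mapsto f^x$ defines an action of $G$ on $D_1$. If $f^w$ were the identity, then $P[A_2]\sqsubseteq Q[A_2]$ would give $P[A_1]\sqsubseteq Q[A_1]$. Hence $w$ acts nontrivially.

(⇐) Take the quotient $H$ as domain. Let $R_\xi$ contain, for each $h\in H$, the tuple with value $h\xi_1\cdots\xi_{i-1}$ at $A_i$ and value $1$ at all other attributes. Each $A_i$ is a key and takes all values in $H$. Since $E_i$ contains no vertex besides $A_i$ and $A_{i+1}$, the projection $R_\xi[E_i]$ depends only on $\xi_i$.

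Let $P$ consist of the tuple of $R_{(w,w^{-1},1)}$ with $h=1$, and $Q$ of the tuple of $R_{(1,1,1)}$ with $h=w$. They agree on $A_2$ and differ on $A_1$. Lemma 3 interprets the auxiliary names. ∎

## 6 Completing an Acyclic Signature

Let $\mathcal P$ be acyclic. We add auxiliary sets so that every tuple splits into smaller tuples with one common overlap. The construction is a variant, invariant under renamings, of the description of maximal totally balanced hypergraphs by Lehel [1985].

A *frame* is an acyclic family $\mathcal F$ of subsets of blocks that contains the traces and is closed under intersections and under images by $\mathcal G$. The traces form a frame, so a maximal frame exists and can be found by exhaustive search.

The *facets* of $Z\in\mathcal F$ are its maximal proper subsets in $\mathcal F$. If $|Z|\ge2$ they cover $Z$, so there are at least two. We call $Z$ a *sunflower* if all pairs of distinct facets have the same intersection, its *kernel*.

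**Lemma 5.** *In a maximal frame, every member with at least two places is a sunflower.*

*Proof.* Suppose that some member of size $n\ge2$ is not. Consider every non-sunflower $Z\in\mathcal F$ of size $n$, and every $K$ that is maximal among the intersections of two distinct facets of $Z$. Call the facets containing $K$ the *petals* of $K$, and let $U=U(Z,K)$ be their union. Two distinct petals meet exactly in $K$. We claim:

> (∗) If $Y\in\mathcal F$ and $Y\subsetneq Z$, then $Y\cap U$ lies in a single petal. Hence $Y\cap U\in\mathcal F$.

It suffices to treat a facet $Y$ that is not a petal. Pick $b\in K\setminus Y$. If $Y\cap X$ and $Y\cap X'$ were incomparable for petals $X,X'$, then $X,X',Y$ would form a cycle through $b$. So these intersections form a chain, which proves (∗).

Some facet is not a petal, and by (∗) it is not contained in $U$. Thus $U$ lies strictly between a facet and $Z$, so $U\notin\mathcal F$. Call the sets $U(Z,K)$ *new*.

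By (∗), $U\cap Y\in\mathcal F$ whenever $Y\in\mathcal F$ does not contain $Z$. So for $g\in\mathcal G$, the set $g(U)$ is new if $Z\subseteq\operatorname{dom}g$ and belongs to $\mathcal F$ otherwise. It remains to show that adding the new sets creates no cycle. Lemma 1(ii) then yields a larger frame, a contradiction.

Take a cycle $E_1,\dots,E_k$ with the fewest new edges, one of which comes from $Z$. By Lemma 1(i), all its vertices lie in $Z$. After intersecting with $Z$, we may assume that all edges are proper subsets of $Z$ and that all new edges come from $Z$.

Suppose that $E_1=U(Z,K_1)$. No petal contains both $a_1$ and $a_2$, since it could replace $E_1$. So $a_1\in X\setminus K_1$ and $a_2\in X'\setminus K_1$ for distinct petals $X,X'$.

We claim that $K_1\subseteq E_k$. Otherwise pick $b\in K_1\setminus E_k$, which is not a vertex of the cycle.

- If none of $E_2,\dots,E_k$ contains $b$, then $X,X',E_2,\dots,E_k$ is a cycle.
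- If $E_j$ is the last of them to contain $b$, then $X,E_j,\dots,E_k$ is a cycle on $a_1,b,a_{j+1},\dots,a_k$.

Both cycles have fewer new edges, so the claim holds.

It follows that $E_k$ is new. Otherwise it would lie in a petal of $K_1$, although $a_k\notin E_1$. Repeating the argument around the cycle, we get $E_i=U(Z,K_i)$, $a_i\notin K_i$ and $K_i\subseteq E_{i-1}$ for all $i$.

Let $X_i$ be the petal of $K_i$ that contains $a_i$. By (∗), the set $X_i\cap E_{i-1}\supseteq K_i\cup\{a_i\}$ lies in a petal of $K_{i-1}$. By maximality of $K_i$, this petal is $X_i$ itself. So $X_i$ contains $K_{i-1}\cup K_i$. Its only vertex is $a_i$, so the $X_i$ are distinct.

Let $X_i$ be an ear of this family. Then $K_{i-1}\cup K_i\subseteq X_i\cap X_j$ for some $j\ne i$. Maximality gives $K_{i-1}=K_i$, and so $E_{i-1}=E_i$, a contradiction. ∎

## 7 Mapping Models to Quasimodels

We now describe countermodels by finite objects, in the spirit of quasimodels for many-dimensional modal logics [Gabbay et al., 2003]. We first pass to a Boolean power [Burris, 1975], where every relevant number of extensions is $0$, $1$ or infinite. We then rebuild a model from these numbers, one arity at a time. Each stage resembles the assignment of edges to typed elements in two-variable logic with counting [Pratt-Hartmann, 2007].

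Fix a maximal frame $\mathcal F$ and finitely many relation names. An *isomorphism* on $Z\in\mathcal F$ is the restriction to $Z$ of some $g\in\mathcal G$ defined on all of $Z$. Isomorphisms preserve facets and kernels. Those from $Z$ to itself form a finite group $\operatorname{Aut}(Z)$. For a tuple $t$ over $Z$ and an isomorphism $g$ on $Z$, we call $g\cdot t$ a *conjugate* of $t$.

A *table* consists of:

1. pairwise disjoint finite sets $T(Z)$ of *types*, for $Z\in\mathcal F$, with $T(\emptyset)=\{\varepsilon\}$;
2. an action $\theta\mapsto g\cdot\theta\in T(g(Z))$ of the isomorphisms, respecting identities and composition;
3. for each $\theta\in T(Z)$, a subgroup $G_\theta\le\operatorname{Aut}(Z)$ that fixes $\theta$, with $G_{g\cdot\theta}=gG_\theta g^{-1}$;
4. for each type over the block of $\tau$, a set of relation names of signature $\tau$, which it *carries*;
5. numbers $d(\alpha,\theta)\in\{0,1,\infty\}$ for $\alpha\in T(X)$, $\theta\in T(Z)$ and $X\subseteq Z$.

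For $X=Z$ the numbers must form the identity matrix. We also require $d(\varepsilon,\theta)>0$, $d(g\cdot\alpha,g\cdot\theta)=d(\alpha,\theta)$, and
$$d(\kappa,\theta)=\sum_{\alpha\in T(X)}d(\kappa,\alpha)\,d(\alpha,\theta)\tag{2}$$
for $K\subseteq X\subseteq Z$, $\kappa\in T(K)$ and $\theta\in T(Z)$. Here $0\cdot\infty=0$.

An *instance* of the table is a nonempty countable set of tuples over members of $\mathcal F$, closed under conjugation and under restriction to members of $\mathcal F$. Each tuple $t$ over $Z$ has a type $u(t)\in T(Z)$, and:

- $u(g\cdot t)=g\cdot u(t)$;
- the stabiliser of $t$ in $\operatorname{Aut}(Z)$ is $G_{u(t)}$;
- $t$ has at most $d(u(t),\theta)$ extensions of type $\theta$.

The instance is *full* if these bounds are always attained. A full instance defines an interpretation, in which $R$ consists of the tuples whose type carries $R$.

**Lemma 6.** *Whether a full instance satisfies an axiom is a decidable condition on its table alone.*

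*Proof.* Every type occurs in a full instance. Call $\alpha$ an *$R$-type* if $d(\alpha,\theta)>0$ for some $\theta$ carrying $R$. The projections of the tuples of $R$ are exactly the tuples that have an $R$-type.

An IND from $R$ to $S$ holds iff its move sends $R$-types to $S$-types. An FD $R:X\to Y$ holds iff, for each $\alpha$ over $X$, the sum of $d(\alpha,\beta)$ over the $R$-types $\beta$ over $Y$ is at most $1$.

For $P\ltimes Q\sqsubseteq S$, let $g$ be the move from the copy of $\tau(Q)$ inside the block of $\tau(P)$ to the block of $\tau(Q)$ given by the identity renaming. The axiom holds iff $\theta$ carries $S$ whenever $\theta$ carries $P$, $d(\alpha,\theta)>0$, and $g\cdot\alpha$ carries $Q$. Finally, $R\sqsubseteq\bot$ holds iff no type carries $R$. ∎

We say that a table *satisfies* an axiom if it meets this condition. It remains to certify that a table has a full instance.

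Let $Z\in\mathcal F$ have kernel $K$, and let $t$ be a tuple over $Z$ in an instance $W$. A facet $Y$ is *tight* in $t$ if $d(u(t[K]),u(t[Y]))=1$, and *loose* otherwise. The tuple $t$ is *pinned* if $d(u(t[Y]),u(t))=1$ for some tight facet $Y$.

Let $r\in W$ be a tuple over $K$ of type $\kappa$. A *request* of $r$ is a triple $(X,\alpha,\theta)$, where $X$ is a facet, $\alpha\in T(X)$, $\theta\in T(Z)$, and $d(\kappa,\alpha)d(\alpha,\theta)>0$. A *witness* for it is an extension $t\in W$ of $r$ with $u(t[X])=\alpha$ and $u(t)=\theta$ such that:

- **(W1)** $t$ is not pinned, unless $d(\kappa,\alpha)=d(\alpha,\theta)=1$.
- **(W2)** If all facets outside the $G_\theta$-orbit of $X$ are tight in $t$, then $d(\alpha,\theta)=1$. Moreover, in that case every extension of $r$ over $Z$ in $W$ that is fixed by $G_\theta$, and has the same type as $t$ on each facet, has type $\theta$.

The tuple $r$ is *served* for $Z$ if all its requests have witnesses. A *quasimodel* is a table with a finite instance that contains, for each $Z$ with $|Z|\ge2$, a served tuple of every type over the kernel of $Z$.

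**Theorem 7.** *Let $\Sigma\cup\{\varphi\}$ be a finite set of axioms over an acyclic signature. Then $\Sigma\not\models\varphi$ iff there is a quasimodel whose table satisfies $\Sigma$ but not $\varphi$. If one exists, there is one whose size is below a computable bound, and this bound is elementary for each fixed signature.*

*Proof.* (⇒) Let $\mathcal I$ be a countable countermodel. Let the domain of $\mathcal J$ be the set of periodic sequences over the domain of $\mathcal I$. A tuple $t$ of $\mathcal J$ is then a periodic sequence $(t_n)$ of tuples of $\mathcal I$. Put $t\in R^{\mathcal J}$ iff all $t_n$ are in $R^{\mathcal I}$.

The interpretation $\mathcal J$ satisfies $\Sigma$. For an IND, apply one fixed choice of extensions to all terms. The other axioms hold termwise. Constant sequences show that $\mathcal J$ violates $\varphi$.

*Types.* We colour all tuples of $\mathcal I$ over members of $\mathcal F$, starting with the largest sets. The *record* of a tuple $x$ over $Z$ lists:

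- its stabiliser;
- the relations of $\Sigma\cup\{\varphi\}$ that contain it;
- for each colour over a proper superset of $Z$, whether $x$ has zero, one or more extensions of that colour.

The *colour* $c(x)$ assigns to each isomorphism $g$ on $Z$ the record of $g\cdot x$. There are finitely many colours, and $c(g\cdot x)$ depends only on $g$ and $c(x)$.

For a tuple $t$ of $\mathcal J$, put $u(t)=\{c(t_n):n\in\mathbb N\}$. This type determines the stabiliser of $t$, the relations containing it, and the types of its conjugates.

*Splicing.* Let $t$ have period $p$, and let $x\ne t_n$ be a tuple of $\mathcal I$ over the same set. For each $m\ge2$, replace the terms of $t$ at all indices congruent to $n$ modulo $mp$ by $x$. Each resulting tuple has as its terms those of $t$ together with $x$. These tuples differ pairwise on every set on which $x$ and $t_n$ differ. They agree with $t$ on every set on which $x$ and $t_n$ agree.

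*Counting extensions.* Let $s$ be a tuple of $\mathcal J$, and let $\theta$ be a type over a larger set. Let $O_n$ be the set of extensions of $s_n$ with colour in $\theta$. Then $s$ has an extension of type $\theta$ iff all $O_n$ are nonempty and every colour of $\theta$ occurs in some $O_n$. For sufficiency, note that the terms of $s$ recur, so a long enough period leaves room for all the colours.

If an extension exists, it is unique when all $O_n$ are singletons. Otherwise splicing gives infinitely many. Which case holds depends only on $u(s)$ and $\theta$. So the realised types form a table, with (2) following by counting. The tuples of $\mathcal J$ form a full instance of it.

*Witnesses.* Fix a tuple $r$ of type $\kappa$ over the kernel of $Z$, and a request $(X,\alpha,\theta)$. Let $C$ be the set of extensions $t$ of $r$ with $u(t[X])=\alpha$ and $u(t)=\theta$. Then $|C|=d(\kappa,\alpha)d(\alpha,\theta)$. Among the extensions of $r$, only finitely many are pinned and only finitely many restrictions to tight facets occur, because these are determined by types. There are two cases.

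*Case 1: some $t,t'\in C$ differ on a facet $Y$ outside the orbit of $X$.* Splice into $t$ a term of $t'$ that exhibits this difference. This preserves $r$ and the types $\alpha$ and $\theta$. We get infinitely many members of $C$ with distinct restrictions to $Y$. One of them is unpinned and has $Y$ loose, so it is a witness.

*Case 2: all members of $C$ agree on the facets outside the orbit of $X$.* They are fixed by $G_\theta$, so each is determined by its restriction to $X$. Hence $d(\alpha,\theta)=1$. Choose $t\in C$, unpinned if $C$ is infinite. Then (W1) holds.

For (W2), suppose that the facets outside the orbit are tight, and let $t'$ be an extension as described there. Let $t''\in C$ extend $t'[X]$. Both $t'$ and $t''$ are fixed by $G_\theta$, so they agree on the orbit of $X$. Both agree with $t$ on all other facets. So $t'=t''$ has type $\theta$.

Now choose one $r$ for each $Z$ and $\kappa$, and one witness for each of its requests. Add the empty tuple and close under restriction and conjugation. Conditions (W1) and (W2) persist in this finite instance, so we have a quasimodel.

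For a fixed signature, the number of colours grows by at most one exponential each time the size of the sets decreases by one. Types are sets of colours, and the finite instance is polynomial in the number of types. The resulting bound is a tower of exponentials whose height is linear in the largest arity. It is computable from the signature, $\Sigma$ and $\varphi$.

(⇐) Let $W$ be the finite instance of a quasimodel. By Lemma 6, it suffices to build a full instance $N$ of its table. We proceed by induction on $|Z|$, starting with the empty tuple.

For one $Z$ in each isomorphism class, we build a typed set $N(Z)$ that is invariant under $\operatorname{Aut}(Z)$. It must have the prescribed stabilisers and the exact numbers of extensions over facets. Conjugation then defines $N$ on the rest of the class, and (2) gives the exact numbers over smaller subsets. If $Z$ is a singleton, take $d(\varepsilon,\theta)$ fresh values of each type $\theta$.

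Let $Z$ have kernel $K$. Choose a type-preserving map $r\mapsto r^*$ from $N(K)$ to the served tuples of $W$ that commutes with $\operatorname{Aut}(Z)$. It can be chosen orbit by orbit, since equal types give equal stabilisers and $\operatorname{Aut}(Z)$ preserves being served.

We build $N(Z)$ in finite stages, starting from the empty set. At every stage it is invariant, has the prescribed stabilisers, and respects the bounds $d$ over facets. In addition, each tuple extending $r$ has a *twin*: an extension of $r^*$ in $W$ with the same type and the same type on each facet.

A *demand* is a pair $(s,\theta)$, where $s\in N(X)$ for a facet $X$ and $\theta\in T(Z)$. It is *open* if $s$ currently has fewer than $d(u(s),\theta)$ extensions of type $\theta$. We show how to add one such extension.

Put $r=s[K]$, $\kappa=u(r)$ and $\alpha=u(s)$. Let $t^*$ witness the request $(X,\alpha,\theta)$ of $r^*$. Tight and loose now refer to $t^*$; both notions are constant on $G_\theta$-orbits of facets. Choose representatives $Y_0=X,Y_1,\dots,Y_m$ of these orbits and put $s_0=s$. For $i\ge1$, choose an extension $s_i\in N(Y_i)$ of $r$ of type $u(t^*[Y_i])$:

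- if $Y_i$ is tight, take the only one;
- if $Y_i$ is loose, take one that is conjugate neither to an earlier $s_j$ nor to a restriction of a tuple already in $N(Z)$.

The second choice is possible because there are infinitely many candidates and only finitely many are excluded.

Let $t$ be the union of all $h\cdot s_i$ with $h\in G_\theta$. This is a well-defined tuple. Distinct facets meet in $K$, and $G_\theta$ fixes $r^*$ and hence $r$. Also, if $h\in G_\theta$ maps $Y_i$ to itself, then it fixes $t^*[Y_i]$ and hence $s_i$. The tuple $t$ is fixed by $G_\theta$. Its restrictions to facets lie in $N$ and have the same types as those of $t^*$. We verify three properties.

*(a) If $g\in\operatorname{Aut}(Z)$ and $(g\cdot t)[Y]=t[Y]$ for a facet $Y$, then $(g\cdot t^*)[Y]=t^*[Y]$.*

The map $g$ fixes $r$ and hence $r^*$. So $(g\cdot t^*)[Y]$ and $t^*[Y]$ are extensions of $r^*$ of the same type. If $Y$ is tight, they coincide.

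If $Y$ is loose, then so is $Y'=g^{-1}(Y)$, by invariance of $d$. The tuples $t[Y']$ and $t[Y]$ are conjugate, so the choice of the $s_i$ gives $Y=h(Y')$ for some $h\in G_\theta$. Now $gh^{-1}$ fixes $t[Y]$, and therefore fixes $t^*[Y]$. Since $h$ fixes $t^*$, the claim follows.

*(b) The tuple $t$ is not yet in $N(Z)$.*

Suppose it is. By the choice of the $s_i$, all facets outside the orbit of $X$ are tight. The twin of $t$ has the same stabiliser as $t$, so it is fixed by $G_\theta$. By (W2), it has type $\theta$ and $d(\alpha,\theta)=1$. So the demand was not open.

*(c) If $d(u(t[Y]),\theta)=1$ for a facet $Y$, then no $t'\in N(Z)$ of type $\theta$ extends $t[Y]$.*

Suppose that $t'$ does. If $Y$ is in the orbit of $X$, then $d(\alpha,\theta)=1$, and $t'[X]=s$ because $G_\theta$ fixes both tuples. So the demand was not open.

Otherwise $Y$ is tight, by the choice of the $s_i$. Then $t^*$ is pinned, and (W1) gives $d(\kappa,\alpha)=d(\alpha,\theta)=1$. The twin of $t'$ extends $r^*$ and has the same types as $t^*$ on $Y$ and $Z$, so it equals $t^*$. Thus $t'[X]$ is the unique extension of $r$ of type $\alpha$, which is $s$. Again the demand was not open.

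By (a), the stabiliser of $t$ is exactly $G_\theta$. By (b), we can add each $g\cdot t$, for $g\in\operatorname{Aut}(Z)$, with type $g\cdot\theta$ and twin $g\cdot t^*$.

By invariance, it suffices to check the bounds $d(u(t[Y]),\theta)$. They are positive because $t^*\in W$. If such a bound is $1$, then (c) excludes a conflict with an old tuple. If a new tuple $g\cdot t$ of type $\theta$ extends $t[Y]$, then (a) and the same bound in $W$ give $g\cdot t^*=t^*$, and so $g\cdot t=t$.

There are countably many demands. Visit each of them infinitely often, and add an extension whenever it is open. In the limit all bounds are attained. ∎

The quasimodels up to a given size can be enumerated and checked. With Theorem 4, this gives the main result.

**Corollary 8.** *Implication of FDs and INDs over a projection signature, on possibly infinite interpretations, is decidable iff the signature is acyclic. The same holds for Horn-DLR⁺. One algorithm works for all acyclic signatures, and it runs in elementary time on each fixed one.*

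## 8 Mapping Pushdown Automata to Acyclic Signatures

We finally show that the tower of exponentials cannot be avoided.

A *stack of order 1* is a word. A *stack of order $j+1$* is a nonempty sequence of stacks of order $j$, the last of which is its *top*. The initial stacks are the empty word $e_1$ and $e_{j+1}=(e_j)$.

Fix $k\ge2$. The operation $\mathrm{push}_a$, of order $1$, appends the letter $a$. For $2\le j\le k$, the operation $\mathrm{copy}_j$, of order $j$, duplicates the top of a stack of order $j$. An operation acts on stacks of higher order through their tops, and on stacks of lower order as the identity. All operations are injective and commute with taking tops.

Let $\Gamma_j$ be the graph on the stacks of order $j$ with an edge $s\to o(s)$ for each operation $o$ of order at most $j$. It is a tree, and its edges of order $j$ point away from $e_j$. Indeed, this is clear for $j=1$. In $\Gamma_{j+1}$, the stacks with a given sequence below the top form a copy of $\Gamma_j$. The copy for the sequence $ws$ is attached to the copy for $w$ by the single edge $ws\to wss$.

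Nonemptiness of nondeterministic pushdown automata of order $k$ is $(k-1)$-ExpTime-hard [Engelfriet, 1991]. Following Carayol and Wöhrle [2003], a pop of order $j\ge2$ can be simulated by changing the top nondeterministically and then applying $\mathrm{copy}_j^{-1}$. The top letter is tested by undoing and redoing a push, and a final loop can restore $e_k$.

So the following problem is $(k-1)$-ExpTime-hard: given a finite automaton labelled by operations and their inverses, is there a run from $(q_0,e_k)$ to $(q_f,e_k)$?

Let $V_j=\{A_1,\dots,A_j\}$ and $V'_j=\{B_1,\dots,B_j\}$. We use the typed signature with sets $V_j$, $V'_j$ and $V_j\cup V'_j$, for $j\le k$. For each operation $o$, take relations $L_{o,j},R_{o,j}$ over $V_j\cup V'_j$ and $I_{o,j}$ over $V_j$. Take also $D_j$ over $V_j$, and $P_q$ over $V_k$ for each state $q$. The set $\Sigma$ states:

1. $V_j$ and $V'_j$ are keys of both $L_{o,j}$ and $R_{o,j}$;
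2. $L_{o,j}[V'_j]\equiv R_{o,j}[V'_j]$, $\ L_{o,j}[V_j]\equiv D_j$, $\ R_{o,j}[V_j]\equiv I_{o,j}$ and $I_{o,j}\sqsubseteq D_j$;
3. $L_{o,j+1}[V_j\cup V'_j]\sqsubseteq L_{o,j}$, and likewise for $R$;
4. $L_{o,j}\equiv R_{o,j}$ if $o$ has order greater than $j$;
5. $D_{j+1}\ltimes I_{o,j}\sqsubseteq I_{o,j+1}$ if $o$ has order at most $j$;
6. $P_q\sqsubseteq D_k$, and for each transition $(q,o,q')$, with fresh names $S,S',S''$,
$$L_{o,k}\ltimes P_q\sqsubseteq S,\quad S[V'_k]\sqsubseteq S',\quad R_{o,k}\ltimes S'\sqsubseteq S'',\quad S''[V_k]\sqsubseteq P_{q'}.$$

For a transition labelled $o^{-1}$, exchange $L$ and $R$ in item 6.

**Lemma 9.** *The required run exists iff $\Sigma\models P_{q_0}\sqsubseteq P_{q_f}$.*

*Proof.* (⇒) In any model, items 1 and 2 make each $o$ an injection on $D_j$: it sends $z$ to $z'$ if $(z,m)\in L_{o,j}$ and $(z',m)\in R_{o,j}$ for some $m$. By item 3, these maps commute with projection. By item 4, operations of order greater than $j$ act as the identity on $D_j$.

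We claim that a word of operations and inverses that is applicable to $e_j$ is applicable to every $z\in D_j$. We use induction on $j$ and then on the length of the word. Only a word $vo^{-1}$ with $o$ of order at most $j$ needs an argument.

If $o$ has order less than $j$, the word is applicable to $e_{j-1}$, and hence to $z[V_{j-1}]$. Item 5 lifts its last step.

If $o$ has order $j$, delete from $v$ the letters of higher order and cancel adjacent inverse letters. This changes neither $v(e_j)$ nor $v(z)$. What remains is the path in $\Gamma_j$ from $e_j$ to $v(e_j)$. Since $v(e_j)$ is the head of an $o$-edge pointing away from $e_j$, this path ends with $o$. So $v(z)$ is in the image of $o$, which proves the claim.

The run can therefore be followed from any $z\in P_{q_0}$, and by item 6 it ends in $P_{q_f}$. Its word describes a closed walk in $\Gamma_k$, so it cancels to the empty word. Hence it ends at $z$.

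(⇐) Represent a stack $s$ of order $j$ by the tuple $\hat s$ of its iterated tops, whose $i$-th entry has order $i$ and whose $j$-th entry is $s$. Let $L_{o,j}$ consist of all pairs $(\hat s,\hat s)$, and $R_{o,j}$ of all pairs $(\widehat{o(s)},\hat s)$. Let $P_q$ represent the stacks reachable in state $q$. Interpret the other names by the projections and selections that define them. This is a model of $\Sigma$ with $\hat e_k\in P_{q_0}$, so $\hat e_k\in P_{q_f}$. ∎

It remains to eliminate the selection axioms. Consider $P\ltimes Q\sqsubseteq S$, with $X=\tau(Q)$ and $\sigma=\tau(P)$. Take two fresh attributes $C,C'$ that depend only on the pair $(X,\sigma)$. Add the sets $XC$, $\sigma C$ and $\sigma CC'$ to the signature, where juxtaposition denotes union.

Take fresh names $F,G,H$ over $XC$ and $F',G',M,N,N'$ over $\sigma CC'$. Replace the selection axiom by:

- $X$ is a key of $F$ and of $G$; $\ Q\sqsubseteq H[X]$, $\ H\sqsubseteq F$, $\ H\sqsubseteq G$;
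- $P\sqsubseteq F'[\sigma]$, $\ F'[XC]\sqsubseteq F$, $\ P\sqsubseteq G'[\sigma]$, $\ G'[XC]\sqsubseteq G$;
- $\sigma C$ is a key of $M$; $\ F'\sqsubseteq M$, $\ G'\sqsubseteq M$;
- $\{C'\}$ is a key of $N$; $\ G'\sqsubseteq N$, $\ N'\sqsubseteq N$, $\ F'[C']\sqsubseteq N'[C']$, $\ N'[\sigma]\sqsubseteq S$.

**Theorem 10.** *For every $k\ge2$ there is a typed acyclic signature, with arities at most $2k+2$, over which implication of keys and INDs is $(k-1)$-ExpTime-hard.*

*Proof.* The signature depends only on $k$. Delete its attributes in the following order: each $C'$, each $C$, and then $A_k,B_k,\dots,A_1,B_1$. At each step, the remaining sets that contain the deleted attribute form a chain. The first vertex of a cycle to be deleted would lie in two incomparable sets. So $\mathcal T$ is acyclic, and Proposition 2 applies.

The replacement implies the selection axiom. Let $t\in P$ and $t[X]\in Q$, and extend $t$ to tuples of $F'$ and $G'$. These agree on $C$ because of $H$ and the keys of $F$ and $G$. They then agree on $C'$ by the key of $M$, so they are the same tuple of $N$. The key of $N$ forces this tuple into $N'$, and so $t\in S$.

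Conversely, take a countermodel to the implication in Lemma 9. Add a fresh value $*$ and put the constant tuple $\bar *$ into every relation. The result is still a countermodel.

For each selection axiom, let $\chi(x)=0$ if $x\in Q$ and $\chi(x)=1$ otherwise. Let $F$ and $G$ be the graphs of the constant function $0$ and of $\chi$, and put $H=F\cap G$. For each $t\in P$, let $c=\chi(t[X])$ and take fresh values $\langle t,0\rangle$ and $\langle t,1\rangle$. Then:

- put $(t,0,\langle t,0\rangle)$ into $F'$ and $(t,c,\langle t,c\rangle)$ into $G'$;
- put $(t,0,\langle t,0\rangle)$ into $N'$ if $c=0$, and $(\bar *,0,\langle t,0\rangle)$ if $c=1$.

Finally put $M=F'\cup G'$ and $N=G'\cup N'$. The value at $C'$ determines the tuple in $N$, and $N'[\sigma]\subseteq S$ because the selection axiom holds and $\bar *\in S$. The other new axioms hold by construction. So the replacement preserves the implication in Lemma 9, and the reduction is polynomial. ∎

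**Corollary 11.** *On possibly infinite interpretations, implication of FDs and INDs over acyclic signatures, with the signature part of the input, is decidable but not elementary.*

## References

- A. Amarilli and M. Benedikt. Combining existential rules and description logics. *IJCAI*, 2015.
- A. Artale and E. Franconi. Extending DLR with labelled tuples, projections, functional dependencies and objectification. *Description Logics Workshop*, 2016.
- A. Artale, E. Franconi, R. Peñaloza and F. Sportelli. A decidable very expressive description logic for databases. *ISWC*, 2017. arXiv:1707.08468.
- C. Beeri, R. Fagin, D. Maier and M. Yannakakis. On the desirability of acyclic database schemes. *J. ACM* 30(3), 1983.
- W. Boone. The word problem. *Annals of Mathematics* 70, 1959.
- S. Burris. Boolean powers. *Algebra Universalis* 5, 1975.
- A. Calì, D. Lembo and R. Rosati. On the decidability and complexity of query answering over inconsistent and incomplete databases. *PODS*, 2003.
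- A. Carayol and S. Wöhrle. The Caucal hierarchy of infinite graphs in terms of logic and higher-order pushdown automata. *FSTTCS*, 2003.
- A. Chandra and M. Vardi. The implication problem for functional and inclusion dependencies is undecidable. *SIAM J. Computing* 14(3), 1985.
- S. Cosmadakis and P. Kanellakis. Functional and inclusion dependencies: a graph theoretic approach. *PODS*, 1984.
- S. Cosmadakis and P. Kanellakis. Equational theories and database constraints. *STOC*, 1985.
- S. Cosmadakis, P. Kanellakis and M. Vardi. Polynomial-time implication problems for unary inclusion dependencies. *J. ACM* 37(1), 1990.
- J. Engelfriet. Iterated stack automata and complexity classes. *Information and Computation* 95(1), 1991.
- R. Fagin. Degrees of acyclicity for hypergraphs and relational database schemes. *J. ACM* 30(3), 1983.
- D. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.
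- L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv preprint, 2022.
- J. Lehel. A characterization of totally balanced hypergraphs. *Discrete Mathematics* 57, 1985.
- J. Mitchell. The implication problem for functional and inclusion dependencies. *Information and Control* 56(3), 1983.
- P. Novikov. On the algorithmic unsolvability of the word problem in group theory. *Trudy Mat. Inst. Steklov* 44, 1955.
- I. Pratt-Hartmann. Complexity of the guarded two-variable fragment with counting quantifiers. *J. Logic and Computation* 17(1), 2007.
- A. Slobodskoi. Unsolvability of the universal theory of finite groups. *Algebra and Logic* 20, 1981.
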